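# Differential Privacy without Hidden States: Scalar Noise and Composition Are Universal

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentially private (DP) zeroth-order methods publish one noisy scalar per step and account for privacy by composition. Hidden-state analyses try to do better by releasing only the final model. We bound what hiding can gain, for all algorithms and all losses at once. The output distribution of every $\varepsilon$-DP algorithm on $n$ records can be reproduced, to any constant total variation error, by adaptive scalar queries whose seeds and noisy answers are all public. The $t$-th query costs only $O(\varepsilon/t)$ in privacy. Composition therefore certifies $O(\varepsilon^2)$-concentrated DP, a constant-factor loss that does not depend on $n$ or on the dimension. With Laplace noise it certifies $O(\varepsilon\log(2+n\varepsilon))$-DP, and this logarithm is necessary. We also prove versions for concentrated and approximate DP. As a corollary, Gaussian queries alone solve private selection among $N$ candidates with the optimal error $O(\log N)$, which answers a question of Steinke at the optimal rate. The simulation is not computationally efficient in general.

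## 1. Introduction

Large models are trained privately by adding noise to a sequence of low-sensitivity quantities and summing the privacy costs. In DP-SGD these quantities are gradients (Abadi et al., 2016). Zeroth-order methods save memory by using a single number per step, a clipped difference of two loss values (Zhang et al., 2024; Tang et al., 2024). In both cases the guarantee covers the whole trajectory.

Usually only the last model is released, so protecting the trajectory looks wasteful. Privacy amplification by iteration exploits this (Feldman et al., 2018; Altschuler and Talwar, 2022). Chien, Chen and Li (2026) extended it to zeroth-order optimization by combining scalar and isotropic noise, with the goal of a better privacy-utility trade-off.

These results compare two analyses of one algorithm. They leave open a more basic question:

> *Can an algorithm with hidden states reach a privacy-utility trade-off that no algorithm built from scalar noise and composition can reach?*

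This is unclear even for the simplest non-convex problem, choosing the best of $N$ models. The exponential mechanism, which hides all its intermediate scores, has error $O(\log N)$. Steinke (2025) asked whether noisy low-sensitivity queries can match it, and gave an $O(\log^{3/2}N)$ bound. Leeman and Manurangsi (2025) obtained $\log N\,(\log\log N)^{O(1)}$. For a general algorithm, the obvious simulation reveals the output bit by bit and loses a polynomial factor.

We show that scalar noise and composition are universal. They reproduce the *output distribution* of an arbitrary private algorithm, and hence its utility under every bounded criterion. Table 1 summarizes the cost.

| Guarantee for the final output only | Guarantee for the entire public simulation |
|---|---|
| $\varepsilon$-DP | $O(\varepsilon^2)$-zCDP |
| $\varepsilon$-DP | $O(\varepsilon\log(2+n\varepsilon))$-DP, which is tight |
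| $\rho$-zCDP, $\rho\le1$ | $O(\rho\log n+(\rho\log n)^{2/3})$-zCDP |

*Table 1. The cost of removing hidden states, at constant total variation error. Recall that $\varepsilon$-DP itself implies $\varepsilon^2/2$-zCDP.*

The proof turns sampling into a search. Public randomness provides a list of candidate models in which, for each dataset, a few candidates carry almost all the weight. At each step we split the list at random, ask which half is heavier, and reweight the candidates according to the noisy answer. After $t$ steps one candidate leads all the others together by a factor $e^{\Omega(t)}$. Overturning this lead requires changing $\Omega(t/\varepsilon)$ records, so the next question can be asked with sensitivity $O(\varepsilon/t)$. Each answer is as informative as the previous one, but costs less.

**Our contributions.**

- *Universality.* Every pure DP algorithm is a post-processing of scalar queries with sensitivities $O(\varepsilon/t)$, up to a small total variation error (Theorem 3.1).
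- *Concentrated and approximate DP.* We extend the simulation to the guarantees that hidden-state analyses usually provide (Theorems 3.2 and 3.3).
- *Tightness and selection.* The logarithmic loss under basic composition is unavoidable (Theorem 3.4), and Gaussian queries attain the optimal selection error (Corollary 3.5).

Remaining proofs and open problems are in the appendices.

## 2. Preliminaries and Problem Formulation

A dataset is an element $D\in\mathcal X^n$. We take $\mathcal X$ countable to avoid measurability issues, and no bound depends on its size. Two datasets are *adjacent* if they differ in at most one record. The *sensitivity* of $f:\mathcal X^n\to\mathbb R$ is the supremum of $|f(D)-f(D')|$ over adjacent pairs.

An algorithm $\mathcal A$ has outputs in a standard Borel space $\mathcal W$, and $P_D$ is the law of $\mathcal A(D)$. Logarithms are natural, and all implied constants are absolute.

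### 2.1 Differential Privacy

**Definition 2.1** (Dwork et al., 2006; Bun and Steinke, 2016). The algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $P_D(E)\le e^\varepsilon P_{D'}(E)+\delta$ for all adjacent $D,D'$ and all events $E$. For $\delta=0$ we write $\varepsilon$-DP. It is $\rho$-zero-concentrated DP ($\rho$-zCDP) if the Rényi divergences satisfy $\mathrm D_\alpha(P_D\|P_{D'})\le\alpha\rho$ for all $\alpha>1$ and all adjacent $D,D'$.

### 2.2 Scalar-Noise Protocols

**Definition 2.2.** A *scalar-noise protocol* with sensitivities $\Delta_0,\dots,\Delta_{T-1}$ first publishes a random seed independent of the data. At step $t$ it publishes
$$f_t(D)+Z_t .$$
The real-valued query $f_t$ is determined by the seed and the earlier answers, and always has sensitivity at most $\Delta_t$. The $Z_t$ are i.i.d., either standard Gaussian or Laplace with density $\frac12e^{-|z|}$. The output is a function of the seed and the answers.

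The protocol *$\beta$-simulates* $\mathcal A$ if, for every $D$, its output is within total variation distance $\beta$ of $P_D$.

Such a protocol carries no secret from one step to the next except the dataset. Full-batch zeroth-order descent with scalar noise is an example, with the random directions as its seed. Privacy follows from the standard composition theorems.

**Lemma 2.3** (Dwork et al., 2006; Bun and Steinke, 2016). With either noise, the transcript of a scalar-noise protocol is $\frac12\sum_t\Delta_t^2$-zCDP. With Laplace noise it is also $\sum_t\Delta_t$-DP.

## 3. Public-State Simulation of Hidden-State Algorithms

As a baseline, let $\mathcal A$ be $\varepsilon$-DP with a $k$-bit output. Given the earlier bits, each bit is $2\varepsilon$-DP. Revealing the bits in turn therefore costs $O(k\varepsilon)$ in DP and $O(k\varepsilon^2)$ in zCDP. We want to remove the factor $k$.

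### 3.1 A Unified Scalar-Noise Mechanism

Fix a probability measure $\nu$ that dominates every $P_D$, and let $p_D=dP_D/d\nu$. The seed has three independent parts:

- i.i.d. candidates $y_1,y_2,\ldots\sim\nu$;
- the arrival times $\tau_1<\tau_2<\cdots$ of a rate-one Poisson process;
- i.i.d. uniform signs $h_{t,i}\in\{\pm1\}$.

Let $a_s\in\{\pm1\}$ be the sign of the answer at step $s$. Define the data-dependent weights and the public multipliers
$$w_i(D)=\Big(\frac{p_D(y_i)}{\tau_i}\Big)^2,\qquad \lambda_{t,i}=\prod_{s<t}\Big(1+\tfrac12a_sh_{s,i}\Big).$$
The weights are those of the Poisson private representation of Liu et al. (2024). At step $t$ we compare the two halves of the list through
$$g_t(D)=\log\sum_{i:\,h_{t,i}=1}\lambda_{t,i}w_i(D)-\log\sum_{i:\,h_{t,i}=-1}\lambda_{t,i}w_i(D),\qquad m_t(D)=\tanh\frac{g_t(D)}2 .$$
Thus $m_t(D)$ is the mean of $h_{t,i}$ under the normalized weights $\lambda_{t,i}w_i(D)$. Almost surely all these sums are positive and finite for every $D$ (Lemma 3.6). On the exceptional null set of seeds, all queries are set to zero.

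The protocol is specified by functions $q_t:\mathcal X^n\to[-1,1]$, which will be low-sensitivity substitutes for $m_t$. Let $F$ be the distribution function of the noise. The query at step $t$ is
$$f_t(D)=F^{-1}\Big(\tfrac12+\tfrac14q_t(D)\Big).\tag{1}$$
Given the seed and the past, $a_t=1$ then has probability $\frac12+\frac14q_t(D)$. Both noise densities are at least $\frac14$ between their quartiles, so *the sensitivity of $f_t$ is at most that of $q_t$*.

After $T$ steps the protocol outputs $y_{\hat I}$, where
$$\hat I=\arg\max_i\ \lambda_{T,i}/\tau_i^2.\tag{2}$$
This last step does not use the data.

### 3.2 Universality of the Mechanism

Throughout, $\beta\in(0,\frac12]$, $b=\log(1/\beta)$ and $\Lambda=\log(n+1)$. The following is our main theorem.

**Theorem 3.1 (Pure DP).** Let $\mathcal A$ be any $\varepsilon$-DP algorithm, and put
$$H=\min\{n\varepsilon,\log|\mathcal W|\},\qquad t_0=\lceil300\log(1100/\beta)\rceil,\qquad T=\max\{t_0,\lceil300H\rceil\}.$$
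With either noise, $\mathcal A$ is $\beta$-simulated by a scalar-noise protocol with $T$ steps and sensitivities
$$\Delta_t=2\varepsilon\quad(t<t_0),\qquad \Delta_t=1200\,\varepsilon/t\quad(t\ge t_0).$$
Its entire transcript is $O(\varepsilon^2b)$-zCDP. With Laplace noise, the transcript is also $O\big(\varepsilon(b+\log(2+H))\big)$-DP.

Full-batch hidden-state bounds typically have the form $\mathrm D_\alpha\le\alpha\rho$. The next theorem applies to every bound of this form, however it was proved.

**Theorem 3.2 (Concentrated DP).** Every $\rho$-zCDP algorithm is $\beta$-simulated by a scalar-noise protocol with $O(\rho n^2+b)$ steps and
$$\sum_t\Delta_t^2=O\Big(\rho\big(b^2+\log(2+\rho n^2)\big)+b\,(\rho\Lambda)^{2/3}\Big).$$

For $1/\operatorname{polylog}(n)\le\rho\le1$ and $\beta\ge1/\operatorname{poly}(n)$, the loss is polylogarithmic in $n$ and independent of the dimension.

Scalar noise alone cannot simulate approximate DP. An $(\varepsilon,\delta)$-DP algorithm can output the common value of sufficiently many identical records from an infinite domain, and no zCDP algorithm can (Bun and Steinke, 2016). One extra step suffices. A *stable release* is a propose-test-release step (Dwork and Lei, 2009): it uses one Laplace query to test whether a function is locally constant, and publishes its value if the test passes. Appendix D gives the exact form.

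**Theorem 3.3 (Approximate DP).** There is an absolute constant $C$ with the following property. Let $\mathcal A$ be $(\varepsilon,\delta)$-DP, with $\varepsilon\le1$ and $\log(1/\delta)\ge Cb\Lambda/\varepsilon$. Then $\mathcal A$ is $\beta$-simulated by $O(b)$ Laplace queries of sensitivity $O(\varepsilon)$, followed by one $(\varepsilon,\beta)$-DP stable release. The whole transcript is $(O(\varepsilon b),\beta)$-DP.

This covers the convergent bound of Chien, Chen and Li (2026) whenever their number of directions $K$ is large enough to allow such a $\delta$.

The logarithm in Theorem 3.1 cannot be removed.

**Theorem 3.4 (Tightness).** Let $\varepsilon\le1$ and $n\varepsilon\ge36$. There is an $\varepsilon$-DP algorithm on a finite domain such that every Laplace protocol that $\frac14$-simulates it satisfies
$$\sum_t\Delta_t\ge\frac{\varepsilon}{300}\Big\lfloor\log_2\frac{n\varepsilon}{18}\Big\rfloor .$$

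Applying Theorem 3.1 to the exponential mechanism gives the following.

**Corollary 3.5 (Selection).** Let $|\mathcal W|=N\ge3$, and let $L(y;\cdot)$ have sensitivity at most one for each $y\in\mathcal W$. For every $\rho>0$, a Gaussian protocol with $\frac12\sum_t\Delta_t^2\le\rho$ outputs $\hat y$ with
$$\mathbb E\,L(\hat y;D)-\min_yL(y;D)=O\big(\log N/\sqrt\rho\big).$$
For every $\varepsilon>0$, a Laplace protocol with $\sum_t\Delta_t\le\varepsilon$ has expected error $O(\log N\log\log N/\varepsilon)$.

The proofs compare the protocol with an *auxiliary process*, used only in the analysis. Fix $D$. The auxiliary process draws the same seed, and then a secret index $I$ with probability proportional to $w_i(D)$. At each step it independently sets $a_t=h_{t,I}$ with probability $\frac34$, and $a_t=-h_{t,I}$ otherwise.

By Bayes' rule, the posterior of $I$ given the seed and $a_0,\dots,a_{t-1}$ is proportional to $\lambda_{t,i}w_i(D)$. Hence
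$$\mathbb P(a_t=1\mid\text{seed},a_0,\dots,a_{t-1})=\tfrac12+\tfrac14m_t(D).\tag{3}$$
All probabilities in the next three lemmas refer to the auxiliary process. Part (i) of the first lemma is due to Liu et al. (2024).

**Lemma 3.6 (Poisson representation).** For every $z>0$:

(i) $y_I\sim P_D$.

(ii) $\mathbb P\big(w_I(D)<z^{-2}\big)\le2/z$.

(iii) If $p\ge0$ and $\int p\,d\nu\le M$, then $\mathbb P\big(\sum_i(p(y_i)/\tau_i)^2>z^2M^2\big)\le2/z$.

**Lemma 3.7 (Coupling).** The laws of $(\text{seed},a_0,\dots,a_{T-1})$ in the protocol and in the auxiliary process are within total variation distance $\frac14\sum_{t<T}\mathbb E|q_t(D)-m_t(D)|$.

The third lemma shows that the secret candidate builds an exponential lead. The lead survives a change of the weights, even one that lowers the weight of $I$ and raises all the others.

**Lemma 3.8 (Isolation).** Let $t\ge1$ and $v=v_t:=t/300$. Let $\overline p,\underline p\ge0$ be fixed functions with
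$$\int\overline p\,d\nu\le e^{v},\qquad P_D\big(\underline p<e^{-v}p_D\big)\le\gamma .$$
With probability at least $1-\gamma-6e^{-v}$, we have $\underline p(y_I)>0$ and
$$\sum_{i\ne I}\lambda_{t,i}\Big(\frac{\overline p(y_i)}{\tau_i}\Big)^2\le e^{-v}\,\lambda_{t,I}\Big(\frac{\underline p(y_I)}{\tau_I}\Big)^2 .$$

We can now prove the main theorem.

*Proof of Theorem 3.1.* If $H=n\varepsilon$, take $\nu=P_{D_0}$ for an arbitrary fixed dataset $D_0$. Otherwise take $\nu$ uniform on $\mathcal W$. Outside a $\nu$-null set, $p_D\le e^H$ for all $D$, and $p_D\le e^\varepsilon p_{D'}$ for all adjacent $D,D'$. Define
$$q_t=m_t\quad(t<t_0),\qquad q_t=\operatorname{clip}_{[-1,1]}\big(g_t/v_t\big)\quad(t\ge t_0).$$

*Privacy.* Replacing a record multiplies each $w_i$ by a factor in $[e^{-2\varepsilon},e^{2\varepsilon}]$. So $g_t$ has sensitivity at most $4\varepsilon$, whatever the history. It follows that $q_t$ has sensitivity at most $2\varepsilon$ for $t<t_0$, and at most $4\varepsilon/v_t=1200\varepsilon/t$ afterwards. The same bounds hold for the queries (1). Lemma 2.3 gives the stated guarantees.

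*The answers.* Fix $D$. The steps $t<t_0$ contribute nothing to the bound in Lemma 3.7. For $t\ge t_0$, apply Lemma 3.8 with $\overline p=\underline p=p_D$ and $\gamma=0$. With probability at least $1-6e^{-v_t}$, the candidates other than $I$ together have at most $e^{-v_t}$ times the weight of $I$. On this event,
$$h_{t,I}\,g_t(D)\ge v_t,\qquad q_t(D)=h_{t,I},\qquad |m_t(D)-h_{t,I}|\le2e^{-v_t}.$$
Off this event, $|q_t-m_t|\le2$. Therefore
$$\frac14\sum_{t<T}\mathbb E|q_t(D)-m_t(D)|\le\frac72\sum_{t\ge t_0}e^{-t/300}\le1054\,e^{-t_0/300}.$$

*The output.* Apply Lemma 3.8 at time $T$ with $\overline p=\underline p=1$. Since $p_D\le e^H\le e^{v_T}$, we may again take $\gamma=0$. So in the auxiliary process, the rule (2) returns $\hat I=I$ with probability at least $1-6e^{-t_0/300}$.

By Lemma 3.6(i), $y_I\sim P_D$. The output of the protocol is therefore within total variation distance $1060\,e^{-t_0/300}\le\beta$ of $P_D$. ∎

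**Further remarks.** First, the simulation of the exponential mechanism is a zeroth-order method. If $p_D(y)\propto e^{-\varepsilon L(y;D)/2}$, the normalizing constant cancels in $g_t$. The statistic $g_t$ is then a difference of two soft minima of loss values, which is clipped and perturbed by one scalar noise. No convexity, smoothness or continuity is used.

Second, the loss is small in $(\varepsilon,\delta)$ terms too. Let $\varepsilon\le1$ and $\delta\le0.01$, and use Laplace noise. Account for the first $t_1=\max\{t_0,\lceil\log(1/\delta)\rceil\}$ steps by basic composition. The remaining steps are $O(\varepsilon^2/t_1)$-zCDP, and hence $(O(\varepsilon),\delta)$-DP. The transcript is therefore $\big(O(\varepsilon(b+\log\log(1/\delta))),\delta\big)$-DP.

Third, the theorems do not say that composition is tight for a *given* algorithm such as DP-SGD. They construct a different algorithm with nearly the same output law. Its queries are not averages of clipped per-record terms, and we give no bound on the time needed to evaluate them. Hidden-state analysis can therefore still save computation, preserve per-record structure and improve constants. What the theorems exclude is a large statistical advantage.

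## 4. Related Works

**Hidden-state analysis.** Feldman et al. (2018) introduced amplification by iteration. Convergent bounds were proved by Chourasia et al. (2021), Altschuler and Talwar (2022), and Chien and Li (2025), and for some non-convex Langevin algorithms by Bertazzi et al. (2025). Chien, Chen and Li (2026) treat zeroth-order updates. Menart and Nikolov (2025) show that forcing an optimizer to use private messages has a cost in running time. Our results concern the complementary cost in privacy and accuracy.

**Selection from noisy queries.** The closest works are Steinke (2025) and Leeman and Manurangsi (2025). Steinke's algorithm repeatedly compares the best scores in two halves of the candidate set. Leeman and Manurangsi use random subsets to create a gap between good candidates and the rest. Our mechanism draws on both ideas. Those works match the error bound of one mechanism up to a growing factor. Corollary 3.5 removes that factor, and Theorem 3.1 reproduces the output law of every pure DP mechanism. We know of no earlier general simulation by scalar noise with a subpolynomial loss.

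**Tools.** Bassily and Smith (2015) reduce local randomizers to one bit using public randomness, which is analogous to our case $n=1$. The Poisson private representation (Liu et al., 2024), built on Li and El Gamal (2018), compresses a private mechanism to a private index. That index is still drawn in one secret step, and our contribution is to reveal it through queries of decreasing sensitivity. The auxiliary process is a feedback code in the style of Horstein (1963), and can be viewed as a discrete stochastic localization (Eldan, 2013). The deletion-based constructions in Appendices C and D follow Ghazi et al. (2023) and Linder et al. (2025).

## Appendix A. Conclusion and Future Works

For pure DP, all hidden states can be replaced by public scalar queries. The cost is a constant factor under concentrated accounting, and a logarithmic factor, which is optimal, under basic composition.

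**Future directions.** Theorem 3.2 falls short of a polylogarithmic loss when $\rho$ is polynomially small in $n$. We do not know whether its $\rho^{2/3}$ term, or the condition on $\delta$ in Theorem 3.3, is necessary. Our constants are large and have not been optimized. It also remains to find which training algorithms admit an efficient simulation.

## Appendix B. Proofs of Lemmas 3.6–3.8

We use the mapping theorem and the Mecke formula for Poisson processes (Last and Penrose, 2017).

*Proof of Lemma 3.6.* The pairs $(y_i,\tau_i)$ form a Poisson process of intensity $\nu(dy)\,d\tau$. Let $p\ge0$ be integrable. By the mapping theorem, the pairs $(y_i,\tau_i/p(y_i))$ with $p(y_i)>0$ form a Poisson process of intensity $p(y)\nu(dy)\,ds$.

Take $p=p_D$. The times $s_i=\tau_i/p_D(y_i)$ form a rate-one Poisson process, whose marks are i.i.d. with law $P_D$ and independent of the times. The point $I$ is chosen using only the weights $w_i(D)=s_i^{-2}$. This proves (i).

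Let $W=\sum_i\tau_i^{-2}$, so that $\mathbb E[1/W]\le\mathbb E\tau_1^2=2$. The Mecke formula gives
$$\mathbb P(s_I>z)=\int_z^\infty\mathbb E\frac{s^{-2}}{s^{-2}+W}\,ds\le\frac2z,$$
which is (ii).

The sum in (iii) has the law of $(\int p\,d\nu)^2\,W$. By Markov's inequality,
$$\mathbb P(W>z^2)\le\mathbb P(\tau_1<1/z)+z^{-2}\int_{1/z}^\infty s^{-2}\,ds\le\frac2z.\qquad∎$$

*Proof of Lemma 3.7.* Run both processes with the same seed, and generate $a_t$ in both from the same uniform variable. By (1) and (3), while the histories agree, they split at step $t$ with conditional probability $\frac14|q_t(D)-m_t(D)|$. Sum over $t$, evaluating this quantity along the auxiliary history. ∎

*Proof of Lemma 3.8.* The factors of $\lambda_{t,I}$ are independent. Each equals $\frac32$ with probability $\frac34$, and $\frac12$ otherwise. Hence
$$\mathbb E\,\lambda_{t,I}^{-1/2}=\Big(\tfrac34\sqrt{2/3}+\tfrac14\sqrt2\Big)^t\le e^{-t/30}=e^{-10v}.$$
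Now condition on the Poisson points and on $I$. For $i\ne I$, the products $a_sh_{s,i}$ are independent uniform signs, so $\lambda_{t,i}$ has conditional mean one.

Write $\overline w_i=(\overline p(y_i)/\tau_i)^2$. Markov's inequality and Lemma 3.6 give the following bounds.

| Event | Failure probability at most |
|---|---|
| $\lambda_{t,I}\ge e^{10v}$ | $e^{-5v}$ |
| $\sum_{i\ne I}\lambda_{t,i}\overline w_i\le e^v\sum_i\overline w_i$ | $e^{-v}$ |
| $\sum_i\overline w_i\le e^{4v}$ | $2e^{-v}$ |
| $w_I(D)\ge e^{-2v}$ | $2e^{-v}$ |
| $\underline p(y_I)\ge e^{-v}p_D(y_I)$ | $\gamma$ |

When all five events hold, the left side of the claimed inequality is at most $e^{5v}$. The right side is at least $e^{-v}e^{10v}e^{-4v}=e^{5v}$. ∎

## Appendix C. Proof of Theorem 3.2

Under zCDP the ratios $p_D/p_{D'}$ are unbounded, so $g_t$ can have large global sensitivity. We repair the queries using only datasets obtained by erasing records.

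### C.1 Two Lemmas

Fix $x_0\in\mathcal X$. For $S\subseteq[n]$, let $D_{-S}$ be $D$ with the records in $S$ replaced by $x_0$. Put $N_r(D)=\{D_{-S}:|S|\le r\}$, so that $|N_r(D)|\le e^{r\Lambda}$.

**Lemma C.1 (Repair).** For every $f:\mathcal X^n\to[-1,1]$ and integer $r\ge1$, there is $f^{[r]}:\mathcal X^n\to[-1,1]$ of sensitivity at most $4/r$ with the following property. If $f$ changes by at most $2/r$ across each adjacent pair in $N_r(D)$, then $f^{[r]}(D)=f(D)$. In particular, $f^{[1]}=f$.

*Proof.* Call $S$ *regular for $D$* if $|f(D_{-S'})-f(D_{-(S'\cup\{j\})})|\le2/r$ whenever $S'\supseteq S$ and $|S'\cup\{j\}|\le r$. Define
$$f^{[r]}(D)=\min\Big\{1,\ \min_{S\text{ regular for }D}\big(f(D_{-S})+2|S|/r\big)\Big\}.$$
Under the hypothesis on $D$, the empty set is regular. Every other term is at least $f(D)$: by telescoping if $|S|\le r$, and because $f\ge-1$ otherwise. So $f^{[r]}(D)=f(D)$.

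For the sensitivity, let $D'$ differ from $D$ in record $j$. We show $f^{[r]}(D')\le f^{[r]}(D)+4/r$, and may assume $f^{[r]}(D)<1$. A minimizer $S$ for $D$ then has $|S|<r$. Since $D$ and $D'$ agree once record $j$ is erased, $S\cup\{j\}$ is regular for $D'$. Its term exceeds $f^{[r]}(D)$ by at most $2/r+2/r$. ∎

Fix $D$. For $\ell>0$, let $B$ be the set of $y$ such that $p_{D'}(y)>e^\ell p_{D''}(y)$ for some adjacent $D',D''\in N_r(D)$. Define
$$\theta(r,\ell)=\sum_{D'\in N_r(D)}P_{D'}(B).$$

**Lemma C.2 (Early steps).** For every $t_0\ge1$,
$$\frac14\sum_{t<t_0}\mathbb E\big|m_t^{[r]}(D)-m_t(D)\big|\le3^{t_0+1}\,r\,\theta\big(r,\tfrac1{3r}\big).$$

*Proof.* Let $\ell=1/(3r)$. By Lemma 3.6(i), the expected fraction of the weights $w_i(D')$ carried by candidates in $B$ is $P_{D'}(B)$. Multiplying the weights by $\lambda_{t,i}$ increases this fraction by a factor of at most $3^t$. So, except with probability $3^t\theta/\ell$, the reweighted fraction is at most $\ell$ for every $D'\in N_r(D)$.

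On that event, discarding the candidates in $B$ changes each $m_t(D')$ by at most $2\ell$. For adjacent $D',D''\in N_r(D)$, the remaining weights agree up to factors $e^{\pm2\ell}$, so the remaining means differ by at most $2\ell$. Thus $|m_t(D')-m_t(D'')|\le6\ell=2/r$, and Lemma C.1 gives $m_t^{[r]}(D)=m_t(D)$. Off the event the difference is at most $2$. Summing over $t$ finishes the proof. ∎

### C.2 Proof of the Theorem

For datasets that differ in at most $k$ records, group privacy gives $\mathrm D_\alpha(P_D\|P_{D'})\le\alpha\rho k^2$ (Bun and Steinke, 2016). A Chernoff bound then gives, for $u\geq 0$,
$$P_D\Big(\log\frac{p_D}{p_{D'}}>\rho k^2+2k\sqrt{\rho u}\Big)\le e^{-u}.\tag{4}$$
Take $\nu=P_{D_0}$ for a fixed dataset $D_0$. Let $t_0=\lceil Cb\rceil$ for a large constant $C$, and let $T=\max\{t_0,\lceil600\rho n^2\rceil\}$.

**Early steps.** Let $r$ be the largest positive integer with
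$$\rho r^2(r\Lambda+t_0)\le1/3000,$$
or $r=1$ if there is none. For $t<t_0$ use $q_t=m_t^{[r]}$. Since $2r$ violates the inequality, the sensitivity is at most
$$4/r=O\big((\rho\Lambda)^{1/3}+\sqrt{\rho b}\big).\tag{5}$$

If $r=1$, these steps cause no error. Otherwise $\ell=1/(3r)\ge2\rho$. For an adjacent pair, let $E=\{p_{D'}>e^\ell p_{D''}\}$. By (4), $P_{D'}(E)\le e^{-\ell^2/(16\rho)}$. Members of $N_r(D)$ differ in at most $2r$ records. So Cauchy–Schwarz gives, for every $D_1\in N_r(D)$,
$$P_{D_1}(E)\le\big(e^{\mathrm D_2(P_{D_1}\|P_{D'})}P_{D'}(E)\big)^{1/2}\le\exp\Big(4\rho r^2-\frac1{288\rho r^2}\Big).$$
A union bound over the triples $(D_1,D',D'')$ yields
$$\theta(r,\ell)\le\exp\big(3r\Lambda+1-10(r\Lambda+t_0)\big).$$
By Lemma C.2, the early steps contribute at most $e^{-t_0}$ to the bound in Lemma 3.7.

**Late steps.** For $t\ge t_0$, let $v=v_t$. Let $r$ now be the largest positive integer with
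$$\rho r^2+2r\sqrt{\rho(r\Lambda+v)}\le v,\tag{6}$$
or $r=1$ if there is none. Use $q_t=(\operatorname{sign}m_t)^{[r]}$. Since $2r$ violates (6), the sensitivity is at most
$$4/r=O\big(\sqrt{\rho/t}+(\rho\Lambda)^{1/3}t^{-2/3}\big).\tag{7}$$

Suppose (6) holds. Let $\overline p$ and $\underline p$ be the pointwise maximum and minimum of $p_{D'}$ over $D'\in N_r(D)$. For every $\alpha>1$,
$$\int\overline p\,d\nu\le\Big(\sum_{D'\in N_r(D)}\mathbb E_{P_D}(p_{D'}/p_D)^\alpha\Big)^{1/\alpha}\le\exp\Big(\frac{r\Lambda}\alpha+(\alpha-1)\rho r^2\Big).$$
With $\alpha=1+\sqrt{\Lambda/(\rho r)}$, this is at most $\exp(2r\sqrt{\rho r\Lambda})\le e^v$. Also, (4) with $u=r\Lambda+v$ and a union bound give $P_D(\underline p<e^{-v}p_D)\le e^{-v}$.

Apply Lemma 3.8. Except with probability $7e^{-v}$, candidate $I$ outweighs all the others together by a factor $e^v$, simultaneously for all datasets in $N_r(D)$. Then $\operatorname{sign}m_t$ equals $h_{t,I}$ throughout $N_r(D)$. Hence $q_t(D)=h_{t,I}$ and $|q_t(D)-m_t(D)|\le2e^{-v}$.

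If (6) has no solution, then $q_t=\operatorname{sign}m_t$. The same conclusion follows from Lemma 3.8 with $\overline p=\underline p=p_D$. In both cases step $t$ contributes at most $4e^{-t/300}$ to the bound in Lemma 3.7.

**The output.** Since $v_T\ge2\rho n^2$, (4) gives $P_D(p_D>e^{v_T})\le e^{-v_T/16}$. Lemma 3.8 with $\overline p=\underline p=1$ shows that $\hat I=I$ except with probability $7e^{-v_T/16}$.

The three errors sum to at most $\beta$ when $C$ is large. Summing the squares of (5) over $t<t_0$, and of (7) over $t_0\le t<T$, gives the stated bound. ∎

## Appendix D. Proof of Theorem 3.3

Let $R=\lceil16b/\varepsilon\rceil$.

**The stable release.** Let $\varphi$ be any function of the dataset. Call $S$ *stable for $D$* if $|S|\le R$ and $\varphi$ is constant on $\{D_{-S'}:S'\supseteq S,\ |S'|\le R\}$. Let $S_D$ be a smallest stable set. Publish $|S_D|+Z/\varepsilon$, where $Z$ is standard Laplace. If this value is at most $R/4$, also publish $\varphi(D_{-S_D})$.

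This step is $(\varepsilon,\beta)$-DP. Let $D'$ differ from $D$ in record $j$. If $|S_D|<R$, then $S_D\cup\{j\}$ is stable for $D'$, so $|S_D|$ has sensitivity at most one. There are two cases.

- If $|S_D|\le R/2-1$, then $S_D\cup S_{D'}\cup\{j\}$ has at most $R$ elements. Erasing this set shows that $\varphi(D_{-S_D})=\varphi(D'_{-S_{D'}})$. On this pair of datasets, the step is a post-processing of an $\varepsilon$-DP Laplace query.
- Otherwise the test passes under $D$ with probability at most $\frac12e^{-\varepsilon(R/4-1)}\le\beta$. When the test fails, only the Laplace answer is published.

**The protocol.** Take any probability measure $\nu$ dominating all $P_D$; one exists because $\mathcal X$ is countable. Put
$$T=\lceil300(2\varepsilon R+1)\rceil=O(b),\qquad r=\max\{1,\lfloor1/(6\varepsilon)\rfloor\}.$$
Run $T$ steps with $q_t=m_t^{[r]}$, each of sensitivity at most $48\varepsilon$. Then apply the stable release to $\varphi(D)=\arg\max_i\lambda_{T,i}w_i(D)$, and output the corresponding candidate. If the test fails, output $y_1$. Privacy follows by basic composition.

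**Accuracy.** For adjacent $D',D''$, let $E=\{p_{D'}>e^{2\varepsilon}p_{D''}\}$. Then $P_{D'}(E)\le e^{-\varepsilon}P_{D'}(E)+\delta$, so $P_{D'}(E)\le2\delta/\varepsilon$. Group privacy at distance $2R$ and a union bound give
$$\theta:=\theta(R,2\varepsilon)\le e^{3R\Lambda+2R\varepsilon}(2/\varepsilon+2R)\,\delta .$$
The assumption on $\delta$ ensures $3^{T+1}r\theta\le\beta/4$.

If $r=1$, the $T$ steps cause no error. Otherwise $r\le R$ and $1/(3r)\ge2\varepsilon$, so $\theta(r,1/(3r))\le\theta$. By Lemmas C.2 and 3.7, these steps cause error at most $\beta/4$.

Let $\overline p,\underline p$ be the maximum and minimum of the densities over $N_R(D)$. Outside the set $B$ that defines $\theta$, both are within a factor $e^{2\varepsilon R}$ of $p_D$. Hence
$$\int\overline p\,d\nu\le e^{2\varepsilon R}+\theta\le e^{v_T},\qquad P_D\big(\underline p<e^{-v_T}p_D\big)\le\theta .$$
By Lemma 3.8, $\varphi=I$ throughout $N_R(D)$, except with probability $\theta+6e^{-v_T}\le\beta/2$. In that case $S_D=\emptyset$, and the test fails with probability $\frac12e^{-\varepsilon R/4}\le\beta/4$. The total error is at most $\beta$. ∎

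## Appendix E. Proof of Theorem 3.4

Let $m=\lfloor\log_2(n\varepsilon/18)\rfloor$ and $\mathcal X=\{0,1\}^{2^m}$. For $\ell=1,\dots,m$, reserve a block of $n_\ell=2^\ell\lceil8/\varepsilon\rceil\le9\cdot2^\ell/\varepsilon$ positions. These disjoint blocks fit in $[n]$.

In block $\ell$, the algorithm reads the first $2^\ell$ bits of each record. It outputs $u\in\{0,1\}^{2^\ell}$ with probability proportional to $\exp(\frac\varepsilon2\operatorname{count}(u))$. This is the exponential mechanism (McSherry and Talwar, 2007) applied to disjoint blocks, so it is $\varepsilon$-DP.

Draw independent uniform strings $U_\ell\in\{0,1\}^{2^\ell}$. Fill block $\ell$ with copies of $U_\ell$, and set all remaining bits to zero. The algorithm fails to output $U_\ell$ with probability at most $2^{2^\ell}e^{-4\cdot2^\ell}<0.01$. So a $\frac14$-simulation recovers $U_\ell$ with probability at least $0.74$. Fano's inequality gives
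$$\mathrm I\big(U_\ell;\text{answers}\mid\text{seed},(U_j)_{j\ne\ell}\big)\ge(0.74\cdot2^\ell-1)\log2\ge0.16\cdot2^\ell .$$

Given the seed, the other strings and the history, $f_t(D)$ lies in an interval $J$ of length $a=n_\ell\Delta_t$. The answer then carries at most
$$\psi(a)=\min\{a^2/2,\ \log(1+a/2)\}$$
nats of information about $U_\ell$. The first bound holds because Laplace laws shifted by $a$ have KL divergence $a+e^{-a}-1\le a^2/2$. The second holds because every possible answer density is dominated by $\frac12e^{-\operatorname{dist}(\cdot,J)}$, whose integral is $1+a/2$.

By the chain rule, $0.16\cdot2^\ell\le\sum_t\psi(n_\ell\Delta_t)$. We have $\psi(a)/a\le\min\{a/2,a^{-1/2}\}$, and the $n_\ell$ double. Hence $\sum_\ell\psi(n_\ell\Delta)/n_\ell\le5\Delta$ for every $\Delta\geq 0$. Dividing by $n_\ell$ and summing over $\ell$ gives
$$\frac{0.16}{9}\,\varepsilon m\le5\sum_t\Delta_t,$$
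which implies the claim. ∎

The example is a parallel composition. The theorem thus concerns the accounting of Lemma 2.3, and says nothing about accountants that track each record separately.

## Appendix F. Proof of Corollary 3.5

Fix $\eta>0$. Let $K=\lceil\log_2N\rceil$ and $\eta_k=2^{-k}\eta$, and write $e(y)=L(y;D)-\min_{y'}L(y';D)$. We run simulations at several privacy levels and compare their outputs.

For $k\le K$, use Theorem 3.1 to $8^{-k}$-simulate the $\eta_k$-DP exponential mechanism, whose probabilities are proportional to $e^{-\eta_kL/2}$. Call the output $Y_k$, and call run $k$ *successful* if
$$e(Y_k)\le2(\log N+k\log8)/\eta_k .$$
By a union bound over the candidates, the exponential mechanism violates this inequality with probability at most $8^{-k}$. So run $k$ fails with probability at most $2\cdot8^{-k}$.

As a fallback, query $\eta L(y;D)/N$ for every $y$, and let $Y_{K+1}$ be the candidate with the smallest answer. Then $\mathbb E\,e(Y_{K+1})\le2N^2/\eta$.

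Finally, for $k\le K+1$, obtain $A_k=\eta_kL(Y_k;D)+Z_k$. Output the $Y_k$ that minimizes $(A_k+k)/\eta_k$.

Let $\kappa$ be the first successful run, or $K+1$ if there is none. The output satisfies
$$e(\hat y)\le e(Y_\kappa)+\frac{Z_\kappa+\kappa}{\eta_\kappa}+\sum_k\frac{(-Z_k-k)_+}{\eta_k}.$$
For both noises, $\mathbb E(-Z_k-k)_+\le e^{-k}$, so the last sum has mean $O(1/\eta)$. The index $\kappa$ is independent of the $Z_k$ and of $Y_{K+1}$, and $\mathbb P(\kappa\ge k)\le16\cdot8^{-k}$. Therefore
$$\mathbb E\,e(\hat y)=O\Big(\frac1\eta\Big[1+\sum_k4^{-k}(\log N+k)+8^{-K}N^2\Big]\Big)=O\Big(\frac{\log N}\eta\Big).$$

By Theorem 3.1, the whole protocol satisfies
$$\sum_t\Delta_t^2=O\Big(\eta^2+\sum_kk\,\eta_k^2\Big)=O(\eta^2),\qquad \sum_t\Delta_t=O(\eta\log\log N).$$
Take $\eta=c\sqrt\rho$ for Gaussian noise and $\eta=c\,\varepsilon/\log\log N$ for Laplace noise, where $c$ is a small absolute constant. ∎
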